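# Multiprocessor Red-Blue Pebbling with Unlimited Fast Memory: Tight Inapproximability under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiprocessor red-blue pebbling models the execution of an $n$-node DAG on $k$ processors, where a parallel compute step costs $1$ and a parallel I/O step costs $g$. Böhnlein, Papp and Yzelman showed that minimizing the total cost is APX-hard. We prove much stronger bounds, all of which hold with unlimited fast memory.

Our main theorem assumes the Unique Games Conjecture (UGC), a proof of which was announced in 2026. For every fixed $k\ge2$, $g\ge1$ and $\varepsilon>0$, it is NP-hard to distinguish DAGs of cost at most $(1+\varepsilon)n/k$ from DAGs of cost at least $(1-\varepsilon)n$, even for bounded in-degree. With unlimited fast memory, using a single processor is therefore an optimal approximation algorithm unless P = NP.

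For in-degree $\Delta\ge2$, we give a $(g(\Delta+3)+2)$-approximation for any memory size. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we rule out a factor $g(\Delta-1)+1-\varepsilon$ for all sufficiently large fixed $k$. Without UGC, we show NP-hardness of a factor $k^{c}$ for an absolute constant $c>0$ and large fixed $k$. When $k$ is part of the input, we rule out a factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms.

## 1 Introduction

A processor can execute an operation only when the inputs are in its own fast memory. Spreading a computation over several processors thus saves work but may force values to be moved or recomputed. The multiprocessor red-blue pebble game (MPP) of Böhnlein, Papp and Yzelman [3] measures both effects with one cost function. It extends the single-processor game of Hong and Kung [10].

The main hardness theorem of [3] for this cost states that some factor $1+\delta$ is NP-hard to achieve. Its proof uses one processor whose fast memory is scarce. This leaves two questions. How large is the true approximation threshold? And how much of the difficulty is caused by parallelism itself? To isolate the second question, we give each processor enough fast memory for the whole DAG. One processor then finishes at cost $n$, and $k$ processors need cost at least $n/k$.

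As a small example, take two chains of $L$ nodes and two processors. If we add two sinks, each reading every node of one chain, the DAG can be pebbled at cost $L+1$. If we instead add one sink that reads every node of both chains, the cost is $2L+1$, even for $g=1$. Some processor has to obtain all $2L$ values, and it obtains one per step. Our main reduction makes it hard to tell these two situations apart, using only nodes of bounded in-degree.

**Our Contribution.** All lower bounds below hold with unlimited fast memory and with recomputation allowed.

- *The exact threshold for fixed $k$ (Theorem 4).* Assuming UGC, it is NP-hard to distinguish almost perfect speedup from almost no speedup. This holds for every fixed $k\ge2$ and every fixed $g\ge1$, so it does not require communication to be expensive. The factor $1+\delta$ of [3] becomes $k-\varepsilon$, which is optimal for unlimited fast memory.
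- *The threshold for in-degree $\Delta\ge 2$, up to an additive $4g+1$ (Theorems 3 and 6).* We improve the greedy factor $2(g(\Delta+1)+1)$ of [3] to $g(\Delta+3)+2$. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a factor $g(\Delta-1)+1-\varepsilon$ is impossible once $k$ is a large enough constant. The two bounds agree asymptotically as $\Delta$ grows.
- *Bounds without UGC (Theorem 7).* A factor $k^c$ is NP-hard for every large fixed $k$. In particular, MPP with unlimited fast memory is not in APX unless P = NP. With $k$ in the input, we obtain an almost polynomial factor, assuming that NP has no quasi-polynomial algorithms.

A preprint of OpenAI [20] announces a proof of UGC. Given that result, the UGC assumption can be dropped everywhere. We keep it visible to show where it is used. Our results concern the total cost; we do not strengthen the separate theorem of [3] on the I/O cost of one-shot pebbling.

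## 2 Related Work

For one processor, Demaine and Liu [5] show that minimizing I/O is PSPACE-complete, and Papp and Wattenhofer [24] study the hardness of several variants, including one with computation costs. These results and those of [3, Section 6] depend on a memory limit.

The closest model without a memory limit is DAG scheduling in the bulk-synchronous parallel (BSP) model. Papp, Anegg and Yzelman [22] prove that it is APX-hard for two processors. Papp, Böhnlein and Yzelman [23] add replication of nodes. They report $1+\delta$ as the only hardness factor they know for the total cost on a constant number of processors. Theorem 4 also applies to these models.

With free communication and the number of machines in the input, the threshold is $2$. This was shown conditionally by Svensson [26], and as NP-hardness by Jansen and Ohnesorge [12]. Superconstant hardness is known for non-uniform communication delays without duplication [4, 9]. In those problems a transfer delays a job but does not occupy a processor.

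Our proofs use several established ideas.

- Long codes with erased coordinates are related to the test of Bansal and Khot [1]. We decode them by the threshold and junta argument of Dinur and Safra [6] and Khot and Regev [15].
- Layered scheduling reductions appear in [2, 26], and long chains are used in [3] to discourage recomputation.
- Degree reduction by expanders follows [18]. Random sparsification of constraint systems is used, for example, in [16].
- The symmetry of the 3-coloring game in Appendix C is due to Feige et al. [7].

Manurangsi [17] obtains an extreme gap for hypergraph bisection from the Small Set Expansion Hypothesis. UGC does not supply the expansion used there. We compensate for this with a nested construction and a pigeonhole argument over time scales.

## 3 Model Definition

### 3.1 Multiprocessor Pebbling

An instance consists of a DAG with $n$ nodes and maximum in-degree $\Delta_{in}$, and positive integers $k$, $g$ and $r\ge\Delta_{in}+1$. We write $[a]=\{1,\dots,a\}$. Each of the $k$ processors has $r$ red pebbles of its own, and blue pebbles are unlimited. A processor *holds* a node if one of its red pebbles is on that node. Following [3], a strategy starts without pebbles and uses four kinds of steps.

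- **Store** (cost $g$): each processor may put a blue pebble on one node that it holds.
- **Load** (cost $g$): each processor may put a red pebble on one node that has a blue pebble.
- **Compute** (cost $1$): each processor may put a red pebble on one node whose in-neighbors it holds.
- **Delete** (cost $0$): one pebble is removed.

Several processors may choose the same node in a step, and nodes may be recomputed. At the end, every sink must carry a pebble. The minimum total cost is $\mathtt{OPT}$. A step is *paid* if it is not a deletion. *Unlimited fast memory* means $r\ge n$.

### 3.2 Unique Games

A unique game is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of a label set $[R]$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that one labeling satisfies.

UGC [13] states that for all $\eta,s>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $s$.

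## 4 Fundamental Bounds

**Straightforward bounds.** Every node is a sink or an ancestor of a sink, so every node must be computed. With $r\ge n$, one processor can do this in topological order.

**Lemma 1.** *We have $\mathtt{OPT}\ge\lceil n/k\rceil$. With unlimited fast memory, $\mathtt{OPT}\le n$.*

**Phases and windows.** A *phase sequence* is a list of disjoint node sets $\Phi_1,\Phi_2,\dots$ with *exits* $o_j\in\Phi_j$. Every node of $\Phi_j$ other than $o_j$ must be an ancestor of $o_j$. For $j>1$, every node of $\Phi_j$ must be a descendant of $o_{j-1}$.

Given a strategy, the *window* of $\Phi_j$ consists of the steps after the first computation of $o_{j-1}$, up to and including the first computation of $o_j$. The first window begins with the first step. The next lemma is immediate from the rules.

**Lemma 2.** *The windows are disjoint. No node of $\Phi_j$ has a pebble before the window of $\Phi_j$, and every node of $\Phi_j$ is computed during that window. A processor gains at most one red pebble in each paid step.*

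**An improved algorithm.** The greedy bound of [3] pays for loading $\Delta_{in}$ values at every step of a critical path. We avoid this by loading values ahead of time. The lower bound that guides the algorithm is in the spirit of Papadimitriou and Yannakakis [21].

**Theorem 3.** *For all $k$, $g$ and $r\ge\Delta_{in}+1$, MPP has a polynomial-time $(g(\Delta_{in}+3)+2)$-approximation.*

*Proof.* Set $h(v)=1$ for each source. For any other node $v$, order its in-neighbors so that $h(u_1)\ge h(u_2)\ge\cdots$, and set
$$h(v)=\max_j\,(h(u_j)+j).$$
We claim that no strategy computes $v$ before its $h(v)$-th paid step. The processor that first computes $v$ has obtained $u_1,\dots,u_j$ in $j$ distinct paid steps. By induction, each of these steps has index at least $h(u_j)$. The claim follows, and hence $\max_v h(v)\le\mathtt{OPT}$.

Sort the nodes by $h$ and cut the list into $\lceil n/k\rceil$ consecutive batches of at most $k$ nodes. We process the batches in order, giving each node of the current batch its own processor. First, $\Delta_{in}$ load steps fetch all in-neighbors from earlier batches.

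Suppose the values of $h$ in the batch range from $a$ to $b$. For $t=a,\dots,b$, run a round consisting of a load, a compute and a store step. Node $v$ is computed and stored in round $h(v)$. If its in-neighbor $u_j$ is in the same batch, its processor loads $u_j$ in round $h(v)-j+1$. These rounds are distinct for distinct $j$, and they come after round $h(u_j)$. Round $a$ needs no load step. After the batch, delete all red pebbles.

Each processor uses at most $\Delta_{in}+1$ red pebbles. The batch costs at most $g(\Delta_{in}+1)+1+(2g+1)(b-a)$. The differences $b-a$ sum to at most $\max_v h(v)$, so Lemma 1 gives the stated factor. ∎

## 5 Inapproximability

**A fixed number of processors.** Our main result shows that it is hard to locate the optimum anywhere between the two bounds of Lemma 1.

**Theorem 4.** *Assume UGC. For all fixed integers $k\ge2$, $g\ge1$ and every $\varepsilon>0$, there is a constant $\Delta$ such that it is NP-hard to distinguish*
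$$\mathtt{OPT}\le(1+\varepsilon)\,\frac nk\qquad\text{from}\qquad\mathtt{OPT}\ge(1-\varepsilon)\,n$$
*on DAGs with $\Delta_{in}\le\Delta$ and unlimited fast memory.*

*Proof outline.* Almost all work lies in chains, arranged in nested blocks. At the end of each block, a few test nodes read small sets of its chains. In a positive instance, a hidden $k$-coloring balances the work and makes the tests nearly monochromatic.

In a negative instance, the tests of a block force some processor to obtain almost all of a typical sub-block. This alone is not enough, since the processor could catch up while other sub-blocks are being computed. However, a chain can reach at most $k$ processors. With many more than $k$ levels, there is a level at which almost no catching up occurs. At that level, a typical block takes almost as long as its sequential execution. The full proof is in Appendix A. ∎

**Corollary 5.** *Assume UGC and P ≠ NP, and fix $k\ge2$ and $g\ge1$. With unlimited fast memory, the best polynomial-time approximation factor for MPP is exactly $k$. No polynomial-time algorithm has additive error at most $(1-1/k-\varepsilon)n$ for a fixed $\varepsilon>0$. The same statements hold for BSP scheduling without latency, with or without replication.*

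For MPP this follows from Lemma 1 and Theorem 4. The BSP case is checked in Appendix A.2.

**A fixed in-degree.** When the in-degree is prescribed and $k$ is large, Theorem 3 is nearly optimal.

**Theorem 6.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix integers $g\ge1$, $\Delta\ge2$ and $\varepsilon>0$. For every sufficiently large fixed $k$, no polynomial-time algorithm approximates MPP within $g(\Delta-1)+1-\varepsilon$, even for $\Delta_{in}\le\Delta$ and unlimited fast memory.*

*Proof outline.* Each node of a chain reads $\Delta-1$ further values, sampled according to a system of linear equations. A good assignment keeps almost all these edges within processors. If no good assignment exists, the nodes that one processor computes in short windows, together with their inputs, essentially span a forest. The processor then needs almost $\Delta-1$ loads per node. The full proof is in Appendix B. ∎

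**Without unique games.** The last theorem uses only the PCP theorem and parallel repetition. It is proved in Appendix C.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following hold for every fixed $g\ge1$, with unlimited fast memory and unrestricted in-degree.*

1. *For every sufficiently large fixed $k$, approximating MPP within $k^c$ is NP-hard.*
2. *If $k$ is part of the input, then for every $\varepsilon\in(0,1)$ there is no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

## A A fixed number of processors: proof of Theorem 4

Auxiliary notation is local to each appendix.

### A.1 Layouts

We first separate the combinatorial problem from the pebbling argument.

**Definition 8.** A *layout* of depth $d$ consists of:

- a set $X$ of *items*;
- partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_d$ of $X$ into *blocks*, each refining the previous one;
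- a partition of $X$ into *stages* of $k$ items, refining $\mathcal P_d$;
- for each $i\in[d]$, a family $\mathcal T_i$ of *tests*, each a nonempty set of at most $k$ items inside one block of $\mathcal P_{i-1}$.

The layout is *$\alpha$-colorable* if all but at most $\alpha|X|$ items can be colored from $\mathbb Z_k$ with two properties. Each stage is either entirely uncolored or uses all $k$ colors. No test contains two different colors.

The layout is *$\gamma$-rigid* if the following holds for every $i\in[d]$. Whenever $H_1,\dots,H_k\subseteq X$ are such that each test of $\mathcal T_i$ lies within some $H_p$, we have
$$\sum_{B\in\mathcal P_i}\max_p|H_p\cap B|\ge(1-\gamma)|X|.\tag{1}$$

**Proposition 9.** *Assume UGC. For all $k\ge2$, $d\ge1$ and $\alpha,\gamma\in(0,1)$, there is a constant $C$ such that it is NP-hard to distinguish $\alpha$-colorable from $\gamma$-rigid layouts of depth $d$ with at most $C|X|$ tests.*

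We derive Theorem 4 first, and then prove the proposition.

### A.2 From layouts to DAGs

Assume $\varepsilon<1$. Apply Proposition 9 with $\alpha=\varepsilon/(2kg)$, $\gamma=\varepsilon/4$ and $d=\lceil4k/\varepsilon\rceil$. Put $L=\lceil6k^2g(C+1)/\varepsilon\rceil$.

Each item becomes a chain of $L$ nodes. There are two kinds of phases.

- A *stage phase* consists of the $k$ chains of a stage and an exit that reads their last nodes.
- A *test phase* is a single node that reads every node of every chain in the test.

We order the phases recursively. The list of a block of $\mathcal P_d$ contains its stage phases in any order. The list of a block of $\mathcal P_{i-1}$ concatenates the lists of its sub-blocks in $\mathcal P_i$, followed by the tests of $\mathcal T_i$ inside it. Along the list of $X$, add edges from each exit to the first nodes of the chains of the next phase, or to the next test node.

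This is a phase sequence with $J\le(C+1)|X|$ phases. The DAG has $\Delta_{in}\le kL+1$, and
$$L|X|\le n=L|X|+J\le(1+\varepsilon/2)L|X|.$$

**Colorable layouts.** Identify the processors with the colors. We execute the phases in order, never delete a pebble, and send each exit to all processors.

A stage takes $L$ compute steps, with each colored chain on the processor of its color. If the stage is uncolored, we assign its chains to distinct processors arbitrarily. We then send all its nodes to all processors, using $L$ store steps and $(k-1)L$ load steps. For every test, some processor consequently holds all its chains.

Gathering the chain ends, computing an exit and distributing it costs at most $1+(k+2)g\le3kg$ per phase. There are at most $\alpha|X|/k$ uncolored stages. The total cost is at most
$$\frac{L|X|}k+\alpha gL|X|+3kgJ\le(1+\varepsilon)\frac nk .$$

**Rigid layouts.** Fix any strategy. The window of a block is the union of the windows in its list. Windows of different blocks of $\mathcal P_i$ are disjoint, and the window of a block contains those of its sub-blocks.

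Let $H_p^i$ be the set of items $x$ such that processor $p$ has held every node of $x$ by the end of the window of the $\mathcal P_i$-block containing $x$. Then $H_p^d\subseteq\dots\subseteq H_p^0$. Hence some $i\in[d]$ satisfies
$$\sum_p|H_p^{i-1}\setminus H_p^i|\le k|X|/d .$$

A test of $\mathcal T_i$ is computed within the window of its $\mathcal P_{i-1}$-block. It is therefore contained in some $H_p^{i-1}$. Applying (1) to these sets gives
$$\sum_{B\in\mathcal P_i}\max_p|H_p^i\cap B|\ge(1-\gamma-k/d)|X|\ge(1-\varepsilon/2)|X| .$$
By Lemma 2, the window of $B$ contains at least $L\max_p|H_p^i\cap B|$ paid steps. The cost is thus at least $(1-\varepsilon/2)L|X|\ge(1-\varepsilon)n$. This proves Theorem 4 from Proposition 9.

**The BSP model.** In this model [22, 23], a computation phase costs the largest number of nodes that one processor computes. A communication phase costs $g$ times the largest number of values that one processor sends or receives. The bounds $n/k$ and $n$ of Lemma 1 still hold.

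Our strategy for colorable layouts uses no recomputation. In BSP, each of our phases needs extra cost at most $1+2(k-1)g\le3kg$ for its exit. An uncolored stage needs a further $(k-1)Lg$. The upper bound is therefore unchanged.

Conversely, a BSP schedule of cost $T$ can be written as at most $T$ steps in which each processor obtains at most one value. It does so by computing the value from values it holds, or by receiving a value computed earlier. The lower bound used nothing else. This completes the proof of Corollary 5.

### A.3 Three auxiliary lemmas

We use explicit expanders [11]. For each $\lambda>0$ there is a degree $D$ such that, on any number of vertices, one can construct in polynomial time a $D$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. We call it a $\lambda$-expander.

**Lemma 10.** *Assume UGC. For all $\zeta,s>0$, it is NP-hard to distinguish the following cases for unique games that are regular on each side and have constant degrees and a constant number of labels.*

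- *Some labeling satisfies all edges at a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.*
- *The value is at most $s$.*

*Proof.* Let $\lambda=s/3$, and let $D$ be the corresponding expander degree. Start from the gap $1-\zeta/D$ versus $s/3$.

For each $u\in U$, put a $\lambda$-expander on the set of edges at $u$. Replace $u$ by one copy for each of these edges. The copy for $e$ receives the constraints of the $D$ expander neighbors of $e$. Each constraint is repeated $D$ times, so the value does not decrease.

For the converse, fix a labeling. Let $x_a$ be the fraction of copies of $u$ with label $a$. Let $y_a$ be the fraction of original edges at $u$ whose other endpoint requires label $a$. By the expander mixing lemma, the satisfied fraction at the copies is at most
$$\sum_a\bigl(x_ay_a+\lambda\sqrt{x_ay_a}\bigr)\le\max_a y_a+\lambda .$$
Thus the value rises by at most $\lambda$.

Repeat this operation on $V$. The degrees are now $D^2$ in $U$ and $D$ in $V$. In the negative case, the value is at most $s$. In the positive case, at most a $D\cdot\zeta/D$ fraction of $V$ meets an unsatisfied edge. ∎

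Let $\Sigma=[m]\cup\{*\}$. Under the measure $\mu_\theta$, the symbols of a word are independent. Each is $*$ with probability $\theta$ and is otherwise uniform in $[m]$. A word $w$ *extends* $z$ if it agrees with $z$ wherever $z$ is not $*$. We write $A^\uparrow$ for the set of all extensions of words in $A$.

We need Friedgut's junta theorem for finite product spaces ([8]; [19, Section 10.3]). Suppose every symbol has probability at least $\rho>0$, and $\sum_i\mathbb E[\operatorname{Var}_i\mathbf 1_A]\le I$. Then for every $\xi>0$, the set $A$ differs in measure at most $\xi$ from a set that depends on at most $K(\rho,I,\xi)$ coordinates.

**Lemma 11.** *For all $m\ge2$ and $\beta,\delta\in(0,1)$ there is an $s>0$ with the following property. Take a unique game of value at most $s$ that is regular on $U$, with any number $R$ of labels, and take any sets $A_v\subseteq\Sigma^{[R]}$ for $v\in V$. Then all but at most a $\delta$ fraction of the vertices $u\in U$ satisfy at least one of*

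$$\text{(i)}\quad\mathbb E_{e=(u,v)}\,\mu_\beta(A_v)\le2\delta,\qquad\quad\text{(ii)}\quad\mu_{\beta/2}\Bigl(\bigcup_{e=(u,v)}\{z\circ\pi_e:z\in A_v\}^\uparrow\Bigr)\ge1-\delta .$$

*Proof.* Choose $h$ with $(1-\delta/2)^h\le\delta/2$. Put $\eta=\delta/(2h)$ and $\xi=\delta\eta/4$. Call $v$ *dense* if $\mu_\beta(A_v)\ge\delta$.

Fix a dense $v$ and let $A=A_v^\uparrow$. For a word $w$ and a coordinate $i$, let
$$\varphi_i(w)=\Pr_{j\in[m]}[w^{i\to j}\in A]-\mathbf 1_A(w^{i\to*}).$$
If $w^{i\to*}\in A$, then both $\varphi_i(w)$ and the variance in coordinate $i$ are zero. Otherwise, that variance is at most $\varphi_i(w)$. Consequently,
$$\sum_i\mathbb E_{\mu_\theta}[\operatorname{Var}_i\mathbf 1_A]\le\sum_i\mathbb E_{\mu_\theta}\varphi_i=-\frac{d}{d\theta}\mu_\theta(A).$$
In particular, the measure of any set closed under extension is nonincreasing in $\theta$. For some $\theta\in[\beta/2,\beta]$, the right-hand side is at most $2/\beta$. The junta theorem approximates $A$ within $\xi$ under $\mu_\theta$, using a nonempty set $J_v$ of at most $K$ coordinates. Here $K$ depends only on $m,\beta,\delta$.

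Let $G_v$ consist of the words $w$ such that $A$ has $\mu_\theta$-probability at least $1-\eta$ conditioned on agreeing with $w$ on $J_v$. The part of the approximating set outside $G_v$ has measure at most $\xi/\eta$. Hence $\mu_\theta(G_v)\ge\delta-\xi-\xi/\eta\ge\delta/2$. The set $G_v$ depends only on $J_v$ and is closed under extension. Applying monotonicity to $G_v$ and to the sections of $A$, we obtain
$$\mu_{\beta/2}(G_v)\ge\delta/2,\qquad\mu_{\beta/2}(G_v\setminus A_v^\uparrow)\le\eta .$$

Suppose $u$ violates (i). Then more than a $\delta$ fraction of its edges lead to dense vertices. Consider the sets $\pi_e^{-1}(J_v)$ for these edges. If $h$ of them are pairwise disjoint, the corresponding events $w\circ\pi_e^{-1}\in G_v$ are independent. The union in (ii) then has measure at least $1-(1-\delta/2)^h-h\eta\ge1-\delta$.

So if $u$ also violates (ii), a maximal disjoint subfamily has fewer than $h$ members. Its union has at most $hK$ labels and meets every one of the sets. Thus one label belongs to $\pi_e^{-1}(J_v)$ for at least a $\delta/(hK)$ fraction of the edges at $u$.

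Give each such $u$ this label, and give each dense $v$ a random label from $J_v$. If more than a $\delta$ fraction of $U$ violates both conditions, the expected satisfied fraction is at least $\delta^2/(hK^2)$. Any smaller positive $s$ proves the lemma. ∎

**Lemma 12.** *Put a $\frac12$-expander on a set $\Omega$, and measure distance in $\Omega^m$ by the sum of the graph distances in the coordinates. If $T_1,\dots,T_k\subseteq\Omega^m$ have density at least $\delta$, then there are $\mathbf t^0\in\Omega^m$ and $\mathbf t^p\in T_p$ with*
$$\sum_p\operatorname{dist}(\mathbf t^0,\mathbf t^p)\le k\sqrt{m/\delta}.$$

*Proof.* By the spectral gap, a function on $\Omega$ that changes by at most $1$ along each edge has variance at most $1$. By the Efron–Stein inequality, $f_p=\operatorname{dist}(\cdot,T_p)$ has variance at most $m$. Since $f_p$ vanishes on $T_p$, we get $\delta(\mathbb Ef_p)^2\le m$. Choose $\mathbf t^0$ where $\sum_pf_p$ is at most its mean. ∎

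### A.4 Our construction

We now prove Proposition 9. Choose the constants in this order:

- $\delta=\gamma/(4k)$;
- an integer $a\ge2d/\alpha$, and $\beta=1/(a+1)$;
- a multiple $m$ of $a$ with $m\ge4k^4/(\delta\beta^2)$;
- $s$ from Lemma 11.

Take a game $\mathcal U=(U,V,E)$ from Lemma 10 with $\zeta=\alpha/(2d)$ and soundness $s/m^d$.

For a set $Q$, define a game $\mathcal U^Q$ with vertices $U^Q$ and $V^Q$, edges $E^Q$, labels $Q\times[R]$, and constraints
$$\pi_{\mathbf e}(q,b)=(q,\pi_{e_q}(b)).$$
It is regular on each side, and its value is at most $|Q|$ times that of $\mathcal U$. To see the latter, fix $q$ and all edges $e_{q'}$ with $q'\ne q$. The second components of a labeling then form a labeling of $\mathcal U$. This labeling satisfies $e_q$ whenever $\mathbf e$ is satisfied by labels with first component $q$. Now sum over $q$.

**Items.** Let $\widehat\Sigma$ consist of $[m]$ and $m/a$ distinct star symbols. Identifying the stars maps the uniform distribution on words over $\widehat\Sigma$ to $\mu_\beta$.

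Take the complete $m$-ary tree with levels $Q_i=[m]^{i-1}$ for $i\in[d+1]$. An item assigns a vertex $v_q\in V$ and a word $z_q\in\widehat\Sigma^{[R]}$ to each internal position $q$. It assigns an element of $\mathbb Z_k$ to each leaf. The set $X$ contains all such assignments and has polynomial size.

For a level $i\in[d]$, we write an item as $(y,\mathbf v,\mathbf z,\mathbf t)$, where

- $y$ lists the contents of the levels before $Q_i$;
- $\mathbf v\in V^{Q_i}$ and $\mathbf z\in\widehat\Sigma^{Q_i\times[R]}$ are the contents of $Q_i$;
- $\mathbf t=(t_1,\dots,t_m)$, and $t_j$ lists, for all $q\in Q_i$, the contents of the subtree at the $j$-th child of $q$.

All $t_j$ range over the same set $\Omega_i$, on which we put a $\frac12$-expander.

**Blocks and stages.** Two items lie in the same block of $\mathcal P_i$ if they have the same $(y,\mathbf v)$ at level $i$. A stage consists of the $k$ items obtained from one item by adding a common element of $\mathbb Z_k$ to all leaves.

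**Tests.** Consider items $x^p=(y,\mathbf v^p,\mathbf z^p,\mathbf t^p)$ for $p\in[k]$, written at level $i$ and with the same $y$. They form a test of $\mathcal T_i$ if both of the following hold.

1. The tuples $\mathbf t^p$ have pairwise distance at most $m$.
2. There are edges $\mathbf e^p=(\mathbf u,\mathbf v^p)$ of $\mathcal U^{Q_i}$ with a common endpoint $\mathbf u$ and the following property. Whenever $\mathbf z^p\circ\pi_{\mathbf e^p}$ and $\mathbf z^{p'}\circ\pi_{\mathbf e^{p'}}$ are both non-star at some label, they have the same symbol $j$ there, and $t^p_j=t^{p'}_j$.

The tree and the words have constant size, and all degrees are constant. Hence each item belongs to a constant number of tests, and the layout can be built in polynomial time.

### A.5 Analysis of the construction

**Positive instances.** Let $\ell$ and $V'$ be as in Lemma 10. To color an item, walk down its tree from the root. At position $q$, leave the item uncolored if $v_q\notin V'$ or if $z_q(\ell(v_q))$ is a star. Otherwise, move to the child numbered $z_q(\ell(v_q))$. On reaching a leaf, use its entry as the color.

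A random item is uncolored with probability at most $d(\zeta+\beta)\le\alpha$. The walk does not depend on the leaf entries, so each stage is uncolored or uses all colors.

Take two colored items $x^p,x^{p'}$ of a test in $\mathcal T_i$. They share $y$, so their walks reach the same $q\in Q_i$. Their vertices at $q$ lie in $V'$, so $\ell$ satisfies the edges $e^p_q$ and $e^{p'}_q$. The two symbols read at $q$ are therefore those of $\mathbf z^p\circ\pi_{\mathbf e^p}$ and $\mathbf z^{p'}\circ\pi_{\mathbf e^{p'}}$ at the label $(q,\ell(u_q))$. By condition 2, both walks enter the same child and find identical subtrees. The colors agree, and the layout is $\alpha$-colorable.

**Negative instances.** Fix $i$, and suppose that $H_1,\dots,H_k$ violate (1). Put $Z_p=X\setminus H_p$. We find a test with $x^p\in Z_p$ for every $p$. Such a test lies in none of the $H_p$, which proves rigidity.

All blocks of $\mathcal P_i$ have the same size. We can therefore fix $y$ such that
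$$\mathbb E_{\mathbf v}\min_p\Pr_{\mathbf z,\mathbf t}[(y,\mathbf v,\mathbf z,\mathbf t)\in Z_p]>\gamma .$$
Let $A_{p,\mathbf t,\mathbf v}$ be the set of words $\mathbf z$ with $(y,\mathbf v,\mathbf z,\mathbf t)\in Z_p$, after identifying the stars. Its $\mu_\beta$-measure is at least the fraction of such $\mathbf z$. Define
$$F_p(\mathbf u,\mathbf t)=\mathbb E_{\mathbf e=(\mathbf u,\mathbf v)}\,\mu_\beta(A_{p,\mathbf t,\mathbf v}).$$
The game is regular, and a minimum of averages is at least the average of the minima. Hence $\mathbb E_{\mathbf u}\min_p\mathbb E_{\mathbf t}F_p(\mathbf u,\mathbf t)>\gamma$.

The game $\mathcal U^{Q_i}$ has value at most $s$. Apply Lemma 11 separately for each fixed pair $(p,\mathbf t)$. Let $T_p(\mathbf u)$ be the set of $\mathbf t$ for which (ii) holds at $\mathbf u$. Let $b_p(\mathbf u)$ be the fraction of $\mathbf t$ for which both (i) and (ii) fail. Then
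$$\mathbb E_{\mathbf u}b_p(\mathbf u)\le\delta,\qquad\mathbb E_{\mathbf t}F_p(\mathbf u,\mathbf t)\le2\delta+b_p(\mathbf u)+\Pr_{\mathbf t}[\mathbf t\in T_p(\mathbf u)].$$
So for some $\mathbf u$, all the sets $T_p(\mathbf u)$ have density at least $\gamma-(k+2)\delta\ge\delta$.

Lemma 12 gives tuples $\mathbf t^p\in T_p(\mathbf u)$. By the choice of $m$, we have $k\sqrt{m/\delta}\le\beta m/(2k)$. Thus condition 1 holds. Moreover, the set $I\subseteq[m]$ of coordinates on which these tuples do not all agree has size at most $\beta m/(2k)$.

Put $\theta=\beta/2$. We sample words $w^1,\dots,w^k$ by choosing one of the following outcomes independently at each label.

- For each $j\notin I$, with probability $(1-\theta)/m$, all words receive $j$.
- For each $j\in I$ and each $p$, with probability $(1-\theta)/m$, the word $w^p$ receives $j$ and the others receive $*$.
- With the remaining probability, all words receive $*$.

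This is well defined, since the first two kinds of outcomes have total probability
$$(1-\theta)\bigl(1+(k-1)|I|/m\bigr)\le(1-\theta)(1+\theta)\le1 .$$

Each $w^p$ has distribution $\mu_{\beta/2}$. By (ii) and $k\delta<1$, some outcome has the following property for every $p$. There are an edge $\mathbf e^p=(\mathbf u,\mathbf v^p)$ and an item $x^p=(y,\mathbf v^p,\mathbf z^p,\mathbf t^p)\in Z_p$ such that $w^p$ extends $\mathbf z^p\circ\pi_{\mathbf e^p}$.

If two different words $w^p,w^{p'}$ are non-star at the same label, they have the same symbol $j\notin I$. Hence condition 2 holds, and $x^1,\dots,x^k$ form the required test. This proves Proposition 9. ∎

## B A fixed in-degree: proof of Theorem 6

We use the following theorem of Khot, Kindler, Mossel and O'Donnell [14]. *Assume UGC. For every $\eta>0$ there is a $c>0$ such that, for all sufficiently large $k$, it is NP-hard to distinguish systems of equations $x_v-x_u=a$ over $\mathbb Z_k$ of value at least $1-\eta$ from systems of value at most $k^{-c}$.*

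We take the systems to be unweighted, with repeated equations allowed and with $u\ne v$. Rounding the weights and discarding one-variable equations only affects the constants. We call $u$ the *tail* and $v$ the *head* of the equation.

Fix $g$, $\Delta$ and $\varepsilon\in(0,1)$. Put $\eta=\varepsilon/(12g\Delta)$ and $\xi=\varepsilon/(4g^2\Delta)$, and let $k$ be large. Set
$$b=\lceil\log_2k\rceil,\qquad M=b^2,\qquad W=\Delta M .$$
Choose $\ell$ with $2^\ell\ge3k\ell$, and put $\tau=\xi/(10k\ell W^\ell)$. Repeat every equation $\lceil1/\tau\rceil$ times. Let $N$ be the resulting number of equations, and put $m=g\Delta MN$.

### B.1 Our construction

For each equation $q$ and each $j\in\mathbb Z_k$, create two chains indexed by $(q,j)$:

- a *data chain* of $b$ nodes, whose last node is the *output* $(q,j)$;
- a *work chain* of $M$ nodes.

The $k$ work chains of $q$ form a *stage*. Their last nodes feed a binary in-tree of depth $b$, whose root is the exit of the stage. Order the stages arbitrarily, and join each exit to the first nodes of the work chains of the next stage. The stages with their trees form a phase sequence.

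Each node of the work chain $(q,j)$ also has $\Delta-1$ *slots*. Every slot independently selects an in-neighbor as follows.

1. Choose a uniformly random equation $q'$ with the same tail as $q$. Write it as $x_v-x_u=a$.
2. Choose a uniformly random equation $q''$ with head $v$.
3. Select the output $(q'',j+a)$.

The in-degree is at most $\Delta$. If $q$ is uniform, then so are $q'$ and $q''$. A slot selects any given output with probability at most $\tau$. The expected number of slots that select a given output is $(\Delta-1)M$.

We show that, with probability at least $2/3$, a positive instance has $\mathtt{OPT}\le(1+\varepsilon)MN$, and a negative instance has $\mathtt{OPT}\ge(g(\Delta-1)+1-\varepsilon)MN$. Since $\varepsilon$ is arbitrary, Theorem 6 follows.

### B.2 Positive instances

Let $x$ satisfy at least a $1-\eta$ fraction of the equations. If $q$ has tail $u$ and head $v$, assign the work chain $(q,j)$ to processor $j-x_u$ and the data chain $(q,j)$ to processor $j-x_v$. A slot whose equation $q'$ is satisfied selects an output of its own processor.

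First compute all data chains and store their outputs, at cost $(b+g)N$. Then process the stages in order. In each stage, load the missing outputs and compute the work chains in $M$ steps. Evaluate the tree level by level and distribute the exit, at cost at most $(2g+1)b+2g\le5gb$.

Let $\eta_q$ be the fraction of unsatisfied equations among those with the same tail as $q$. Let $Y_p$ count the slots of processor $p$ in stage $q$ that chose an unsatisfied equation. This is a sum of independent indicators with mean at most $\Delta M\eta_q$. By Jensen's inequality,
$$\mathbb E\max_pY_p\le\log_2\sum_p\mathbb E\,2^{Y_p}\le b+2\Delta M\eta_q .$$
The stage needs at most $\max_pY_p$ load steps for outputs, and the average of $\eta_q$ is at most $\eta$. The expected cost beyond $MN$ is therefore at most $(8gb+2g\Delta\eta M)N$. For large $k$ this is at most $\varepsilon MN/3$. Markov's inequality gives the claim.

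### B.3 Spread sets almost span forests

From now on, the system has value at most $k^{-c}$. Let $G_0$ be the multigraph on the work nodes and the outputs, with the edges of the work chains and one edge for each slot. It has at most $km$ nodes.

Call a pair $F\subseteq S$ of its node sets *spread* if $|S|\le m$, the set $F$ contains only work nodes, and $F$ meets at most $g\Delta M$ chains in each stage.

**Lemma 13.** *For large $k$ and every fixed spread pair, the expected number of slots of $F$ that select a node of $S$ is at most $k^{-c/3}m$.*

*Proof.* Put $\lambda=k^{c/2}$. Call an equation $q''$ *full* if $S$ contains more than $\lambda$ outputs $(q'',j)$. At most $m/\lambda$ equations are full. Each stage has at most $g\Delta M^2$ nodes of $F$, and $q''$ is uniform when the stage is. The expected number of slots of $F$ that reach full equations is thus at most $g\Delta^2M^2m/\lambda$.

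For the other slots, let $f(u,j)$ be the average number of nodes of $F$ in the work chain $(q,j)$, over equations $q$ with tail $u$. Let $h(v,j)$ be the probability, over equations $q''$ with head $v$, that $q''$ is not full and its output $(q'',j)$ is in $S$. Averages over empty sets are zero. We have $\sum_jf(u,j)\le g\Delta M^2$ and $\sum_jh(v,j)\le\lambda$. The remaining expectation is at most
$$\Delta N\;\mathbb E_{\,x_v-x_u=a}\sum_jf(u,j)\,h(v,j+a).\tag{2}$$

Assign each variable $w$ independently, so that it takes the value $j$ with probability at least
$$\frac{f(w,j)}{2g\Delta M^2}+\frac{h(w,j)}{2\lambda}.$$
The expected satisfied fraction is at most $k^{-c}$. Hence (2) is at most $4\Delta N\cdot g\Delta M^2\lambda k^{-c}=4\Delta Mk^{-c/2}m$. Since $M=O(\log^2k)$, the two bounds sum to at most $k^{-c/3}m$ for large $k$. ∎

**Lemma 14.** *For large $k$, the following holds with probability at least $2/3$. For every spread pair, at most $|S|+2\xi m$ edges of $G_0$ lead from $S$ into $F$.*

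*Proof.* A *potential edge* is a chain edge, with weight $1$, or a pair of a slot and an output, weighted by its selection probability. The total weight at any node is at most $W$. A set of potential edges is present with probability at most the product of their weights.

Consider cycles of $G_0$, ignoring directions and counting two parallel edges as a cycle. Every cycle contains a slot edge. The potential slot edges between two given nodes have total weight at most $\Delta\tau$. The expected number of cycles of length at most $\ell$ is therefore at most $km\ell W^\ell\tau=\xi m/10$. With probability at least $9/10$, there are at most $\xi m$ such cycles. Assume that this is the case.

Suppose a spread pair violates the lemma. Consider the graph on $S$ formed by the edges from $S$ into $F$. Choose a spanning forest of it that contains all its chain edges. More than $2\xi m$ edges lie outside the forest, and all are slot edges. Those in components of at most $\ell$ nodes close distinct short cycles, so there are at most $\xi m$ of them.

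Keep only the larger components. We obtain a spread pair $F'\subseteq S'$ and a forest on $S'$ with at most $m/\ell$ trees. At least $\xi m$ slots of $F'$ are unused by this forest and select nodes of $S'$. We bound the probability that such a structure exists.

- There are at most $(3k\ell)^{m/\ell}\le2^m$ choices for the set of roots.
- There are at most $4^m$ shapes of ordered rooted forests with at most $m$ nodes.
- For fixed roots and shape, the total weight of all embeddings is at most $W^m$. This follows by choosing the edges outward from the roots.
- There are at most $2^m$ choices for $F'\subseteq S'$.

Fix these choices with $(F',S')$ spread. The unused slots are independent of the forest edges. By Lemma 13 and the Chernoff bound, at least $\xi m$ of them select nodes of $S'$ with probability at most $(3k^{-c/3}/\xi)^{\xi m}$. The total probability is at most
$$\bigl(16W(3k^{-c/3}/\xi)^\xi\bigr)^m .$$
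Since $W=O(\log^2k)$, this is less than $1/10$ for large $k$. ∎

### B.4 Negative instances

Assume the conclusion of Lemma 14. Consider a strategy of cost at most $m$, since otherwise the desired bound already holds.

Call a stage *short* if its window contains at most $g\Delta M$ compute steps, and let $N_1$ be the number of short stages. Every window contains at least $M$ compute steps. The number of compute steps is therefore at least
$$MN_1+g\Delta M(N-N_1).\tag{3}$$

A processor *touches* a work chain of a short stage if it computes a node of that chain during the window of the stage. Let $F_p$ contain all nodes that $p$ ever computes in the chains it touches. Let $F_p^-$ be $F_p$ without the first nodes of chains. The sets $F_p$ cover the work nodes of all short stages. Hence some $p$ has $|F_p^-|\ge(M-1)N_1$.

Let $S$ consist of $F_p$ and its in-neighbors in $G_0$. Processor $p$ holds every node of $S$ at some time, so $|S|\le m$. It touches at most $g\Delta M$ chains per stage, so the pair $F_p\subseteq S$ is spread. Exactly $(\Delta-1)|F_p|+|F_p^-|$ edges of $G_0$ enter $F_p$. Lemma 14 gives
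$$|S\setminus F_p|\ge(\Delta-2)|F_p|+|F_p^-|-2\xi m\ge(\Delta-1)(M-1)N_1-2\xi m .$$

A work node of $S\setminus F_p$ lies in a touched chain and is never computed by $p$, so $p$ loads it. For an output in $S$, either $p$ loads some node of its data chain, or $p$ computes all $b$ nodes of that chain. The second case occurs for at most $m/b$ outputs. These loads concern distinct nodes, so the number of load steps is at least
$$(\Delta-1)(M-1)N_1-2\xi m-m/b .$$

Multiply this by $g$ and add (3). Since $g\Delta\ge g(\Delta-1)+1$, the cost is at least
$$(g(\Delta-1)+1)MN-g\Delta N-g(2\xi+1/b)m .$$
Here $2g\xi m=\varepsilon MN/2$, and the other two subtracted terms sum to at most $\varepsilon MN/2$ for large $k$. This proves Theorem 6. ∎

## C Hardness without unique games: proof of Theorem 7

For some $\kappa>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $(V,E)$ from those in which every 3-coloring leaves at least a $\kappa$ fraction of the edges monochromatic [7].

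Consider the following two-prover game. The first prover receives a random edge and answers with one of the six proper colorings of its endpoints. The second receives a random endpoint of that edge and answers with a color. They win if their answers agree.

In the negative case, the value of this game is at most $1-\kappa/2$. By Raz's theorem [25], its $\ell$-fold parallel repetition has value at most $2^{-a\ell}$ for an absolute constant $a>0$. Put $\theta=2^{a\ell/3}$ and $K=6^\ell$, and suppose $K\le k<6K$.

### C.1 Our construction

Set $L=gK|E|^\ell$, $M=gK|V|^\ell$ and $D=L|V|^\ell=M|E|^\ell$.

For every $\mathbf v\in V^\ell$ and $\mathbf a\in[3]^\ell$, create a *data chain* $(\mathbf v,\mathbf a)$ of $L$ nodes. For every $\mathbf e\in E^\ell$, create a stage of $K$ *work chains* of $M$ nodes, one for each answer $\mathbf b$ of the first prover.

Every node of the work chain $(\mathbf e,\mathbf b)$ reads all nodes of the data chains $(\mathbf v,\mathbf a)$ for which $\mathbf v$ is a tuple of endpoints of $\mathbf e$ and $\mathbf a$ agrees with $\mathbf b$. The exit of a stage reads the ends of its work chains. It feeds the first nodes of the work chains of the next stage. For fixed $g$, the DAG has size $|V|^{O(\ell)}$.

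### C.2 Analysis of the construction

**Positive instances.** Let $\chi$ be a proper coloring. Index $K$ processors by the tuples $\sigma$ of $\ell$ permutations of the three colors.

Processor $\sigma$ computes the data chains $(\mathbf v,\sigma(\chi(\mathbf v)))$ for all $\mathbf v$, in $D$ steps. Together, the processors compute every data chain. In stage $\mathbf e$, processor $\sigma$ computes the work chain $(\mathbf e,\sigma(\chi(\mathbf e)))$. This assigns the work chains bijectively, and each processor holds the data it needs. Computing and distributing an exit costs at most $(K+2)g+1\le3M$. Hence $\mathtt{OPT}\le5D$.

**Negative instances.** Consider a strategy of cost at most $\theta D$, and fix a processor $p$. For each $\mathbf v$, list the answers $\mathbf a$ such that $p$ holds every node of the data chain $(\mathbf v,\mathbf a)$ at some time. The lists have total size at most $\theta D/L=\theta|V|^\ell$. So at most a $1/\theta$ fraction of them have more than $\theta^2$ entries.

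Let $\phi$ be the fraction of stages in which $p$ computes a work node. The first prover answers with the chain of such a node whenever possible. The second prover answers with a random entry of the list of $\mathbf v$. By regularity, $\mathbf v$ is uniform, so they win with probability at least $(\phi-1/\theta)/\theta^2$. The value is at most $\theta^{-3}$, which gives $\phi\le2/\theta$.

Let $k_{\mathbf e}$ be the number of processors that compute a work node of stage $\mathbf e$. Its average is at most $2k/\theta\le12K/\theta$. By Lemma 2, the window of this stage has at least $KM/k_{\mathbf e}$ compute steps. By convexity, the total is at least $\theta D/12$. Thus $\mathtt{OPT}\ge\theta D/12$.

The gap between the two cases is at least $\theta/60$. For fixed $k$, take $\ell=\lfloor\log_6k\rfloor$. The reduction is polynomial, and the gap exceeds $k^{a/9}$ for large $k$. This proves part 1.

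For part 2, take $\ell=\lceil(\log|V|)^{1/\varepsilon}\rceil$ and $k=6^\ell$. The reduction runs in quasi-polynomial time, and $\log n=O(\ell^{1+\varepsilon})$. The gap is $2^{\Omega(\ell)}$, which exceeds $2^{\log^{1-\varepsilon}n}$ on large instances because $(1+\varepsilon)(1-\varepsilon)<1$. ∎
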